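\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\lab}[1]{\textup{\textsc{#1}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of feedback payoff control in stochastic games with one irrational payoff parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback strategy in a stochastic game switches between maximin and minimax actions according to the sign of an accumulated quantity.
It is called autocratic if it keeps the expectation of this total bounded against every opponent.
For deterministic transitions, Ueda characterized this property by finitely many linear inequalities, obtained a bound linear in the number of states, and left open the condition for random transitions.
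We show that no decidable condition exists once an irrational payoff is allowed.
Our games have two players, two actions, fair coin tosses, and increments in $\{0,\pm1,\pm2,\pm\theta\}$ with $1/3\leq\theta<1/2$.
We determine, up to constant factors, all the ways in which the optimal bound can depend on an irrational $\theta$.
In one game, the feedback strategy is autocratic if and only if $\theta$ is algebraic.
For $\theta=\sqrt2-1$, deciding whether it is autocratic is $\Sigma^0_2$-complete, and no computable function of the number of states can replace the linear bound.
For integer payoffs written in binary, the problem is EXPSPACE-hard; its decidability in that case is left open.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
The simplest controllers react only to the sign of an accumulated error.
Such rules are attractive in games because they need no model of the other players.
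In the repeated prisoner's dilemma, they have been used to fix the opponent's payoff \cite{BNS1997} and to equalize the two payoffs \cite{LZLet2022}.
Zero-determinant strategies achieve similar control with one round of memory \cite{PreDys2012}, and they keep the expected total error bounded at all times \cite{Ued2026a}.
Payoff control has also been studied in stochastic games \cite{Sha1953}, where the environment changes during play \cite{MMHet2025,NakUed2026}.

Ueda \cite{Ued2026b} recently defined feedback strategies in stochastic games, calling them autocratic when the expected total error stays bounded against all opponents.
He assumed that transitions are deterministic and that the maximin and minimax actions are unique.
He then proved that the feedback strategy is autocratic exactly when the cycles of two finite graphs have the correct signs.
In that case the error is at most linear in the number of states.
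Finding the condition without these assumptions was left as an open problem.

With random transitions and integer payoffs, the opponent of a feedback strategy faces a Markov decision process with one counter.
Several qualitative questions about such processes are decidable, although almost-sure termination in selected states is PSPACE-hard \cite{BBEKW2010}.
Two-player reachability games on one counter with binary updates are EXPSPACE-hard \cite{JOS2018}.
In other models, irrational constants are known to matter.
They produce aperiodic solutions of Boolean delay equations \cite{GhiMul1985}, and undecidability in timed automata with several clocks \cite{Mil2000}.
These results do not settle Ueda's problem, in which there is a single register, observed only through its sign, and the question is whether its expectation is bounded.

Here we show that fair coins and one irrational payoff $\theta$ rule out any decidable extension of the cycle condition.
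We characterize the sets of irrational $\theta\in[1/3,1/2)$ on which a feedback strategy can be autocratic, in games whose other data are rational.
With deterministic transitions these sets are intervals.
With random transitions they are exactly the effective countable unions of closed sets.
Moreover, the error can be finite but larger than any computable estimate in the number of states, or it can diverge as slowly as any prescribed computable rate.
For integer payoffs written in binary we obtain EXPSPACE-hardness.

The proof uses three earlier ideas.
The first is to check a computation backwards while a counter decreases \cite{JSL2008,JOS2018}.
The second is to compare two exponentially small probabilities by repeated trials \cite{Fre1981,ConLip1989}.
The third is to let a cellular automaton compute in growing zones \cite{BDPST2015,HelSab2018}.
Irrational slopes have also been described by computability conditions in the theory of tilings \cite{FerSab2012}.
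The steps added here are a sieve, which lets sign tests on one real register support unbounded computation for every irrational $\theta$ in our interval, and a betting scheme, which converts the output of that computation into the size of the control error.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Stochastic games}
We consider two players with finite action sets $A_1$ and $A_2$, a finite set $\Sigma$ of states, and a transition probability $T_\mathrm{E}$.
In round $t\geq1$, the players know the state $\sigma^{(t)}$ and the past, and choose an action profile $\bm{a}^{(t)}$.
The next state is drawn from $T_\mathrm{E}(\cdot\mid\bm{a}^{(t)},\sigma^{(t)})$.
Player $1$ wants to control a quantity $B:A_1\times A_2\times\Sigma\to\mathbb{R}$, for instance the difference of the two payoffs.
We call
\begin{align}
 X_T:=\sum_{t=1}^T B\left(\bm{a}^{(t)},\sigma^{(t)}\right)
\end{align}
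the \emph{total}.

\subsection{Feedback autocratic strategies}
The following two assumptions are made in Ref.~\cite{Ued2026b}.
\begin{assumption}
\label{asp:deterministic}
All values of $T_\mathrm{E}$ are $0$ or $1$.
\end{assumption}
\begin{assumption}
\label{asp:singleton}
In every state $\sigma$, the actions
\begin{align}
 \overline{a}_1(\sigma):=\arg\max_{a_1}\min_{a_2}B(\bm{a},\sigma),\qquad
 \underline{a}_1(\sigma):=\arg\min_{a_1}\max_{a_2}B(\bm{a},\sigma)
\end{align}
are unique.
\end{assumption}
We drop Assumption \ref{asp:deterministic} and keep Assumption \ref{asp:singleton}, except in Section \ref{subsec:ties}.

\begin{definition}[\cite{Ued2026b}]
The \emph{feedback strategy} plays $\overline{a}_1(\sigma^{(t)})$ in round $t\geq2$ if $X_{t-1}\leq0$, and $\underline{a}_1(\sigma^{(t)})$ otherwise.
Put
\begin{align}
 e(T):=\sup\left|\E[X_T]\right|,\qquad \Delta:=\sup_{T\geq1}e(T),
\end{align}
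where the first supremum runs over initial states, first actions of player $1$, and strategies of player $2$.
The feedback strategy is \emph{autocratic} if $\Delta<\infty$.
\end{definition}

Under both assumptions, $\Delta<\infty$ if and only if the sum of $B$ is nonnegative on every cycle compatible with $\overline{a}_1$ and nonpositive on every cycle compatible with $\underline{a}_1$.
In that case
\begin{align}
 \Delta\leq\left(|\Sigma|+1\right)\max|B|;
 \label{eq:linear}
\end{align}
see Theorem 1 of Ref.~\cite{Ued2026b} and its proof.
We use these facts only for comparison.

\subsection{One-parameter games}
Throughout the paper, $\Theta:=[1/3,1/2)$.
\begin{definition}
A \emph{one-parameter game} has fixed rational transition probabilities and $B=B_0+\theta B_1$, where $B_0$ and $B_1$ take rational values and Assumption \ref{asp:singleton} holds for every $\theta\in\Theta$.
It is a \emph{coin game} if $A_1=A_2=\{0,1\}$, all transition probabilities lie in $\{0,1/2,1\}$, and every entry of $B$ is one of $0,\pm1,\pm2,\pm\theta$.
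\end{definition}
We write $e_\theta(T)$ and $\Delta(\theta)$ to show the dependence on $\theta$.
This dependence will be described by the following notion.

\begin{definition}
A \emph{list} is a computable sequence $(J_i,k_i)_{i\geq1}$ of open intervals $J_i$ with rational endpoints and integer weights $k_i\geq0$.
It defines the function
\begin{align}
 f(\theta):=\sup\left(\{0\}\cup\{k_i:\theta\in J_i\}\right)\in\{0,1,2,\ldots,\infty\}.
\end{align}
Functions of this form are called \emph{lower semicomputable}.
\end{definition}
Lists are given by programs.
Any computably enumerable family of pairs can be made into a list by inserting pairs of weight $0$.

\subsection{Cellular automata on a circle}
A \emph{marked automaton} consists of a finite alphabet $\Lambda$, a rule $\varphi:\Lambda^3\to\Lambda$, two initial symbols $\lambda_0,\lambda_1\in\Lambda$, and a subset of $\Lambda$ whose elements are called \emph{marked}.
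Let $\chi$ be the indicator function of the arc $(0,\theta]$ in $\mathbb{R}/\mathbb{Z}$.
We define $c_t:\mathbb{R}/\mathbb{Z}\to\Lambda$ by
\begin{align}
 c_1(x):=\lambda_{\chi(x)},\qquad
 c_{t+1}(x):=\varphi\left(c_t(x-\theta),c_t(x),c_t(x+\theta)\right).
 \label{eq:CA}
\end{align}
Along each orbit $(x+l\theta)_{l\in\mathbb{Z}}$, this is an ordinary one-dimensional cellular automaton.
We count the marks shown by a single cell:
\begin{align}
 \mu_\theta(T):=\max_x\left|\{t\leq T:c_t(x)\text{ is marked}\}\right|,\qquad
 \mu_\theta(\infty):=\sup_T\mu_\theta(T).
\end{align}

\section{Results}
\label{sec:results}
\subsection{Existence condition}
\label{subsec:existence}
Our main theorem says that, on irrational parameters and up to a bounded additive term, the functions $\log_2(1+\Delta(\theta))$ are exactly the lower semicomputable functions.
We use the convention $2^\infty=\infty$.

\begin{theorem}
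\label{thm:main}
\textup{(i)} From a list $(J_i,k_i)_{i\geq1}$ defining $f$, one can compute a coin game such that, for some constant $C$,
\begin{align}
 2^{f(\theta)-1}\leq1+\Delta(\theta)\leq C\,2^{f(\theta)}
 \label{eq:main}
\end{align}
for every irrational $\theta\in\Theta$.
In this game $\Delta(\theta)<\infty$ for every rational $\theta\in\Theta$, and
\begin{align}
 e_\theta(T)\leq C\min\left\{\sqrt{T},\ 2^{\max\{k_1,\ldots,k_T\}}\right\}\qquad(\forall\theta\in\Theta,\ \forall T\geq1).
 \label{eq:rate}
\end{align}

\textup{(ii)} Conversely, from any one-parameter game one can compute a list whose function $f$ satisfies $2^{f(\theta)}\leq1+\Delta(\theta)\leq2^{f(\theta)+1}$ for every irrational $\theta\in\Theta$.
\end{theorem}

\begin{proof}
(Part (i).)
Lemma \ref{lem:sieve} (in \ref{app:lemmas}) provides a marked automaton with $\mu_\theta(\infty)=f(\theta)$ for irrational $\theta$, with $\mu_\theta(\infty)<\infty$ for rational $\theta$, and with $\mu_\theta(T)\leq\max\{k_1,\ldots,k_T\}$.
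Apply Theorem \ref{thm:game} below to this automaton.

(Part (ii).)
Fix $T$.
Consider the totals of all histories of length at most $T$, together with all differences of two entries of $B$.
These are finitely many affine functions of $\theta$ with rational coefficients.
Cut $\Theta$ at the zeros of the nonconstant ones.
On each open piece, the action of the feedback strategy after each such history does not depend on $\theta$.

Hence, for each initial condition and each pure strategy of player $2$ in the first $T$ rounds, $\E[X_T]$ is affine on the piece, with computable rational coefficients.
There are finitely many such choices, and randomized strategies give averages of these values.
So the part of the piece where $1+e_\theta(T)>2^k$ is a computable finite union of open rational intervals.
List these intervals with weight $k$, for all $T$, all pieces, and all $k$.
An irrational $\theta$ is never a cut point, and therefore
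\begin{align}
 f(\theta)=\sup\left(\{0\}\cup\{k:1+\Delta(\theta)>2^k\}\right).
\end{align}
This gives both inequalities.
\end{proof}

A set $S\subseteq\mathbb{R}$ is \emph{effectively $F_\sigma$} if $S=\bigcup_{k\geq1}S_k$, where the complement of $S_k$ is the union of a family of open rational intervals that is computably enumerable uniformly in $k$.

\begin{corollary}
\label{cor:sets}
For every effectively $F_\sigma$ set $S$, there is a coin game whose feedback strategy is autocratic exactly for $\theta\in(S\cup\mathbb{Q})\cap\Theta$.
Conversely, for every one-parameter game there is an effectively $F_\sigma$ set $S$ such that, for irrational $\theta\in\Theta$, the feedback strategy is autocratic if and only if $\theta\in S$.
\end{corollary}

\begin{proof}
Replacing $S_k$ by $S_1\cup\cdots\cup S_k$, we may assume that the sets increase.
List the intervals enumerated for the complement of $S_k$ with weight $k$.
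Then $f(\theta)<\infty$ if and only if $\theta\in S$, and Theorem \ref{thm:main}(i) applies.
For the converse, take $f$ from Theorem \ref{thm:main}(ii) and put $S_k:=\{f\leq k\}$.
Its complement is the union of the $J_i$ with $k_i>k$.
\end{proof}

For comparison, $\overline{a}_1$ and $\underline{a}_1$ do not depend on $\theta$ in a one-parameter game, by uniqueness and continuity.
Under Assumption \ref{asp:deterministic}, the cycle condition therefore defines an interval of parameters.

\subsection{Construction of the games}
\label{subsec:construction}
We next turn a marked automaton into a game in which each mark doubles the error.

\begin{theorem}
\label{thm:game}
From a marked automaton one can construct, in polynomial time, a coin game with the following properties.
There is a constant $C$ such that
\begin{align}
 \E\left[|X_T|\right]\leq C\min\left\{\sqrt{T},\ 2^{\mu_\theta(T)}\right\}
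 \label{eq:upper}
\end{align}
for all $\theta\in\Theta$, all $T\geq1$, all initial conditions, and all strategies of player $2$.
Moreover,
\begin{align}
 1+\Delta(\theta)\geq2^{\mu_\theta(\infty)-1}\qquad(\forall\theta\in\Theta).
 \label{eq:lower}
\end{align}
\end{theorem}

We first describe the game.
A positive total $s$ serves as an address: $\lceil s\rceil$ is a time of the automaton, and $s\bmod1$ is a cell.
Put $\Gamma:=\{\#\}\cup(\{0,1\}\times\Lambda)$ and
\begin{align}
 w(s):=\begin{cases}
  \# & (s\leq0)\\
  \left(\lceil s\rceil\bmod2,\ c_{\lceil s\rceil}(s\bmod1)\right) & (s>0).
 \end{cases}
 \label{eq:w}
\end{align}
A symbol of $\Gamma$ is marked if it is a pair whose second entry is marked.
We use the five delays
\begin{align}
 (d_1,\ldots,d_5):=(1,\ \theta,\ 1+\theta,\ 1-\theta,\ 2-\theta),
\end{align}
all of which lie in $[1/3,2)$.
By Lemma \ref{lem:delay}, there is a map $F:\Gamma^5\to\Gamma$, independent of $\theta$, such that
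\begin{align}
 w(s)=F\left(w(s-d_1),\ldots,w(s-d_5)\right)\qquad(\forall s>0).
 \label{eq:delay}
\end{align}

The game runs the following program.
Here $X$ is the current total, all coins are fair, and $\varepsilon:=2^{-9}$.
\begin{description}
\item[\lab{Climb}.]
Player $2$ either places a \emph{bet} or picks $b\in\{1,\theta\}$.
After a bet, a coin sends the play to \lab{Lottery} or \lab{Toll}.
Otherwise $b$ is added to $X$, and a coin sends the play to \lab{Climb} or \lab{Reset}.
\item[\lab{Reset}.]
If $X\leq0$, go to \lab{Climb}.
Otherwise add $-1$ and go to \lab{Reset}.
\item[\lab{Lottery}.]
If $X\leq0$, add $1$ and go to \lab{Walk}.
Otherwise add $-1$, and go to \lab{Lottery} with probability $\varepsilon$ and to \lab{Reset} with probability $1-\varepsilon$.
\item[\lab{Toll}.]
If $X\leq0$, go to \lab{Quit}.
Otherwise player $2$ may name a marked symbol $\gamma$, in which case the play goes to $\lab{Check}_\gamma$ with probability $1/2$.
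If the play does not go there, add $-1$, and go to \lab{Toll} with probability $\varepsilon$ and to \lab{Reset} with probability $1-\varepsilon$.
\item[$\lab{Check}_\gamma$ $(\gamma\in\Gamma)$.]
If $X\leq0$, go to \lab{Reset} if $\gamma=\#$ and to \lab{Quit} if $\gamma\neq\#$.
If $X>0$, player $2$ names $(\gamma_1,\ldots,\gamma_5)\in\Gamma^5$.
If $F(\gamma_1,\ldots,\gamma_5)\neq\gamma$, go to \lab{Quit}.
Otherwise three coins select $i\in\{1,\ldots,5\}$, each value having probability at least $1/8$; add $-d_i$ and go to $\lab{Check}_{\gamma_i}$.
\item[\lab{Walk}.]
If $X\leq0$, go to \lab{Reset}.
Otherwise player $2$ may go to \lab{End}.
If he does not, a coin decides whether $1$ or $-1$ is added, and the play returns to \lab{Walk}.
\item[\lab{Quit}.]
If $X\leq0$, go to \lab{End}.
Otherwise add $-1$ and go to \lab{Quit}.
\item[\lab{End}.]
Add $0$ and go to \lab{End}.
\end{description}
Each entry into \lab{Walk} is worth about one unit of expected error to player $2$.
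To enter it he must bet, and each bet risks ending the game through \lab{Quit}.
Every true mark that he names halves this risk, whereas false claims do not reduce it.

We realize the program with four kinds of states.
At an \emph{addition state} for $b\in\{0,\pm1,\pm\theta\}$, we put
\begin{align}
 B(0,a_2,\sigma)=b,\qquad B(1,a_2,\sigma)=2(-1)^{a_2},
 \label{eq:addition}
\end{align}
and there is one successor.
\emph{Coin states} and \emph{choice states} have the entries (\ref{eq:addition}) with $b=0$ and two successors, selected by a fair coin and by $a_2$, respectively.
Since $|b|<2$, action $0$ is the unique maximin action and the unique minimax action in these three kinds of states.

At a \emph{test state}, we put $B(0,a_2,\sigma)=1$ and $B(1,a_2,\sigma)=-1$, so that $\overline{a}_1=0$ and $\underline{a}_1=1$.
Action $0$ leads to an addition state for $-1$, followed by the branch for $X\leq0$.
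Action $1$ leads to an addition state for $1$, followed by the branch for $X>0$.
Thus the feedback strategy itself performs the sign test, and the total is unchanged afterwards.

The instruction at each label is now a finite tree of such states, whose leaves lead to roots of trees.
Choices of player $2$ are made bit by bit, the probability $\varepsilon$ uses nine coins, and each $-d_i$ uses at most three additions.
By inserting additions of $0$, we make every instruction last the same number $D$ of rounds.
We call the execution of one instruction a \emph{step}.
The result is a coin game of size polynomial in $|\Lambda|$.

Every bet reaches \lab{Walk}, \lab{Quit}, or \lab{Reset} after finitely many steps.
We call it \emph{won} if the first of these labels reached is \lab{Walk}, and \emph{lost} if it is \lab{Quit}.
Player $2$ is \emph{truthful} if he names $(w(X-d_i))_{i=1}^5$ in every check, and at \lab{Toll} names $w(X)$ when it is marked and nothing otherwise.
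Put
\begin{align}
 \tau(s):=\max\{0,\lceil s\rceil\},\qquad
 m(s):=\left|\{k\in\mathbb{Z}_{\geq0}:w(s-k)\text{ is marked}\}\right|.
\end{align}
Then $m(s)$ is the number of marks shown by the cell $s\bmod1$ up to time $\tau(s)$.

\begin{lemma}
\label{lem:bet}
Conditionally on any history, a bet placed at total $s$ is won with probability $\varepsilon^{\tau(s)}/2$.
It is lost with probability at least $2^{-m(s)}\varepsilon^{\tau(s)}/2$.
If player $2$ is truthful, equality holds and no check leads to \lab{Quit}.
\end{lemma}

\begin{proof}
Winning requires the coin to choose \lab{Lottery}, followed by $\tau(s)$ successes of probability $\varepsilon$.
This gives the first claim.

Consider $\lab{Check}_\gamma$ at total $s$.
If $\gamma=w(s)$, truthful play surely leads to \lab{Reset}, by Eq.~(\ref{eq:delay}).
If $\gamma\neq w(s)$, we claim that the bet is lost with probability at least $8^{-\tau(3s)}$, whatever player $2$ does.
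For $s\leq0$ this holds because $\gamma\neq\#$.
For $s>0$, either the named tuple leads directly to \lab{Quit}, or Eq.~(\ref{eq:delay}) shows that $\gamma_i\neq w(s-d_i)$ for some $i$.
This $i$ is selected with probability at least $1/8$, and $\tau(3(s-d_i))\leq\tau(3s)-1$.
The claim follows by induction.
Note that $8^{-\tau(3s)}\geq\varepsilon^{\tau(s)}$.

We now show by induction on $\tau(s)$ that, from \lab{Toll} at total $s$, the bet is lost with probability at least $\rho(s):=2^{-m(s)}\varepsilon^{\tau(s)}$, with equality under truthful play.
For $\tau(s)=0$ the probability is $1$.
For $\tau(s)\geq1$, put $\rho':=\varepsilon\rho(s-1)\leq\varepsilon^{\tau(s)}$.
Then $\rho(s)=\rho'/2$ if $w(s)$ is marked, and $\rho(s)=\rho'$ otherwise.
Player $2$ has three options.
\begin{enumerate}
\item If he names nothing, he loses with probability at least $\rho'$.
\item If he names $w(s)$, which is possible only when it is marked, he loses with probability at least $\rho'/2$.
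\item If he names another symbol, he loses with probability at least $\varepsilon^{\tau(s)}/2+\rho'/2\geq\rho'$.
\end{enumerate}
Truthful continuation attains the bounds in the first two cases, which completes the induction.
Finally, a bet goes to \lab{Toll} with probability $1/2$ and cannot be lost through \lab{Lottery}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
(Upper bound.)
Fix an initial condition and a strategy of player $2$.
We have $|B|\leq2$ in the first round and $|B|\leq1$ in all later rounds.
The play leaves the tree containing the initial state after $u$ rounds, where $u\in\{1,\ldots,D\}$ depends only on that state.
From then on it follows the program.
Let $Z_n:=X_{u+nD}$, and let $\ell_n$ be the label reached at that moment.
Then $|Z_0|\leq D+1$.

For $T<u$ we have $|X_T|\leq D+1$.
For $T\geq u$ and $n:=\lfloor(T-u)/D\rfloor$ we have $|X_T-Z_n|\leq D$, so it suffices to bound $\E[|Z_n|]$.
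A step lowers the total only if the total is positive, and then by less than $2$.
Hence $Z_n\geq\min\{Z_0,-2\}$, and only an upper bound on $Z_n$ is needed.

Give the weight $v=8$ to \lab{Climb}, $4$ to \lab{Toll}, $2$ to every $\lab{Check}_\gamma$, $1$ to \lab{Reset}, \lab{Lottery} and \lab{Quit}, and $0$ to \lab{Walk} and \lab{End}.
Define
\begin{align}
 V_i:=v(\ell_i)\left(\frac32\right)^{Z_i},\qquad
 U_i:=\begin{cases}\tau(Z_i) & (\ell_i\in\{\lab{Walk},\lab{End}\})\\ 0 & (\text{otherwise}).\end{cases}
\end{align}
Since $z\leq(3/2)^z$ for all real $z$, we have $Z_i\leq U_i+V_i$.

We first bound $V_i$, conditioning on the history up to $\ell_i$.
\begin{enumerate}
\item At \lab{Climb}, the expectation of $V_{i+1}$ is $(5/16)V_i$ after a bet and at most $(27/32)V_i$ otherwise.
\item At any other label with $Z_i\leq0$, we have $V_{i+1}\leq8$.
\item At \lab{Walk} or \lab{End} with $Z_i>0$, we have $V_{i+1}=0$.
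\item In the remaining cases, the step either lowers the total by at least $1/3$ without raising the weight, or keeps the total and halves the weight.
Thus $V_{i+1}\leq(2/3)^{1/3}V_i\leq(7/8)V_i$.
\end{enumerate}
Therefore $\E[V_{i+1}]\leq(7/8)\E[V_i]+8$, and
\begin{align}
 \E[V_n]\leq\max\left\{8(3/2)^{D+1},\ 64\right\}.
 \label{eq:V}
\end{align}

The sequence $U_i$ changes in only two ways.
A coin toss at \lab{Walk} changes it by $\pm1$ with mean zero, and a passage from \lab{Lottery} to \lab{Walk} changes it from $0$ to at most $1$.
If $Y_n$ is the number of such passages in the first $n$ steps, then
\begin{align}
 \E[U_n]\leq D+1+\E[Y_n],\qquad \E[U_n^2]\leq(D+1)^2+n.
 \label{eq:U}
\end{align}
The second inequality and Eq.~(\ref{eq:V}) give the bound $C\sqrt{T}$.

A bet placed in one of the first $n$ steps starts after at most $T-1$ rounds, and so at a total $s\leq T$.
Hence $m(s)\leq\mu_\theta(T)$.
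By Lemma \ref{lem:bet}, the probability that a bet is placed in a given one of these steps and eventually won is at most $2^{\mu_\theta(T)}$ times the probability that it is placed and eventually lost.
At most one bet is ever lost, because only \lab{End} can be reached from \lab{Quit}.
Every passage counted by $Y_n$ comes from one of these bets, except possibly one when $\ell_0=\lab{Lottery}$.
Summing over the steps, we obtain $\E[Y_n]\leq1+2^{\mu_\theta(T)}$.
Together with Eqs.~(\ref{eq:V}) and (\ref{eq:U}), this proves Eq.~(\ref{eq:upper}).

(Lower bound.)
Fix $t\geq1$ and put $m:=\mu_\theta(t)$.
By Eq.~(\ref{eq:CA}), the circle splits into finitely many arcs $(x_1,x_2]$, with endpoints in $\mathbb{Z}\theta\bmod1$, on each of which $c_1,\ldots,c_t$ are constant.
Choose such an arc $I$ whose cells show $m$ marks up to time $t$.
Every forward orbit of $x\mapsto x+\theta$ meets $I$.
For irrational $\theta$ this follows from density.
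For $\theta=p/q$ in lowest terms it holds because $I$ is half-open and has length at least $1/q$.

Start at \lab{Climb} with first action $0$, which is also the action that the feedback rule prescribes there.
At \lab{Climb}, player $2$ picks $\theta$ if $X\bmod1\notin I$, picks $1$ if $X\bmod1\in I$ and $\lceil X\rceil\neq t$, and bets otherwise.
He is truthful during bets.
At \lab{Walk}, he goes to \lab{End} as soon as $\lceil X\rceil=2^m$.

From any visit to \lab{Climb}, a bet is almost surely placed.
Indeed, \lab{Reset} and additions of $1$ preserve $X\bmod1$.
So $X\bmod1$ enters $I$ after finitely many additions of $\theta$, and stays there until the next bet.
Thereafter each reset ends with $X\in(-2,0]$, and a bet is placed before the following reset with probability at least $2^{-(t+1)}$.

Each bet has $\tau(s)=t$ and $m(s)=m$.
A won bet enters \lab{Walk} with $\lceil X\rceil=1$, and the fair walk reaches $2^m$ before $0$ with probability $2^{-m}$.
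By Lemma \ref{lem:bet}, each bet thus leads to \lab{End} through \lab{Walk} with probability $2^{-m}\varepsilon^t/2$, and through \lab{Quit} with the same probability.
Otherwise the play returns to \lab{Climb}.
Consequently \lab{End} is reached almost surely, and each route has probability $1/2$.

The final total exceeds $2^m-1$ on the first route and exceeds $-1$ on the second.
Since $X_T\geq-2-D$ for all $T$, Fatou's lemma gives
\begin{align}
 \liminf_{T\to\infty}\E[X_T]\geq2^{m-1}-1.
\end{align}
Taking the supremum over $t$ proves Eq.~(\ref{eq:lower}).
\end{proof}

\subsection{Undecidability}
\label{subsec:undecidability}
We now draw the consequences for the cycle condition and for the estimate (\ref{eq:linear}).
Let $W_1,W_2,\ldots$ be a standard numbering of the computably enumerable sets.
Let $W_{j,i}$ be the finite part of $W_j$ enumerated within $i$ steps.
The set $\{j:W_j\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite{Soa1987}.

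\begin{theorem}
\label{thm:undecidable}
In \textup{(a)--(c)}, let $\theta=\sqrt2-1$.
\begin{enumerate}
\item[\textup{(a)}] Deciding whether the feedback strategy of a given coin game is autocratic is $\Sigma^0_2$-complete.
\item[\textup{(b)}] There is no computable function $g$ such that $\Delta\leq g(|\Sigma|)$ in all coin games whose feedback strategy is autocratic.
\item[\textup{(c)}] For every computable, nondecreasing and unbounded sequence $h(T)$ of positive integers, there is a coin game in which $e(T)$ is unbounded and $e(T)=O(h(T))$.
\item[\textup{(d)}] There is a single coin game for which deciding whether the feedback strategy is autocratic, given $\theta\in\Theta\cap\mathbb{Q}(\sqrt2)$, is $\Sigma^0_2$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\mathbb{Q}(\sqrt2)$, the number $e(T)$ can be computed exactly by examining finitely many pure strategies.
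Hence the statement ``there is an integer $N$ such that $e(T)\leq N$ for all $T$'' is $\Sigma^0_2$.
This gives membership in (a) and (d).
For the other claims we apply Theorem \ref{thm:main}(i), with $J_i=(0,1)$ in (a)--(c).

(a) Take $k_i=|W_{j,i}|$.
Then $f(\theta)=|W_j|$, so the feedback strategy is autocratic if and only if $W_j$ is finite.

(b) Given a Turing machine with running time $N\leq\infty$ on the empty input, take $k_i=\min\{i,N\}$, which is computable.
If the machine halts, the feedback strategy is autocratic, and Eq.~(\ref{eq:main}) gives $2^{N-1}\leq1+g(|\Sigma|)$.
A computable $g$ would therefore decide the halting problem.

(c) Take $k_i=\lfloor\log_2h(i)\rfloor$, and use Eqs.~(\ref{eq:main}) and (\ref{eq:rate}).

(d) Choose a computable sequence of disjoint nonempty open rational intervals $H_j\subset\Theta$, and list all pairs $(H_j,|W_{j,i}|)$.
From $j$ we can compute an irrational $\theta_j\in H_j\cap\mathbb{Q}(\sqrt2)$, and $f(\theta_j)=|W_j|$.
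\end{proof}

By (a), neither the autocratic cases nor the remaining cases can be enumerated.
Thus neither answer has, in general, a finite certificate that an algorithm can check.

\subsection{Integer payoffs}
\label{subsec:integer}
For integer payoffs, the cycle condition amounts to two searches for a negative cycle, and so it can be tested in polynomial time \cite{Kar1978}.
With random transitions no polynomial-time test exists.

\begin{theorem}
\label{thm:integer}
Consider games with two actions per player and transition probabilities in $\{0,1/2,1\}$, in which Assumption \ref{asp:singleton} holds and the entries of $B$ are integers written in binary.
Deciding whether the feedback strategy is autocratic is EXPSPACE-hard.
\end{theorem}

\begin{proof}
Fix a language in EXPSPACE.
Given a word $y$, we can construct in polynomial time an odd integer $q\geq3$, in binary, and a Turing machine that starts on a blank tape, writes $y$, and decides membership using fewer than $q$ cells.
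Put $\theta:=(q-1)/(2q)\in\Theta$.
Every orbit of the rotation consists of $q$ points at spacing $1/q$.
We have $\chi(x)=\chi(x+\theta)=0$ exactly for $x\in(\theta,1-\theta]$.
This arc has length $1/q$, and so it contains exactly one point of each orbit.

Take the automaton whose first update puts the initial head on a blank at that point, and blanks elsewhere.
Afterwards it simulates the machine on this ring of $q$ cells, leaving halted configurations unchanged.
Mark the symbols that show an accepting head.
Then $\mu_\theta(\infty)=\infty$ if $y$ is accepted, and $\mu_\theta(\infty)=0$ otherwise.
Theorem \ref{thm:game} gives a game whose feedback strategy is autocratic if and only if $y$ is rejected.
Multiplying $B$ by $q$ makes its entries integers without changing the feedback strategy.
The claim follows because EXPSPACE is closed under complementation.
\end{proof}

\subsection{Deterministic games with ties}
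\label{subsec:ties}
Dropping Assumption \ref{asp:singleton} instead of Assumption \ref{asp:deterministic} has the same effect.

\begin{corollary}
\label{cor:ties}
Suppose that Assumption \ref{asp:singleton} is dropped and that the feedback strategy breaks ties uniformly and independently.
Then the games constructed in Theorems \ref{thm:main}--\ref{thm:integer} can be taken to have deterministic transitions.
\end{corollary}

\begin{proof}
At each coin state, set all entries of $B$ to $0$ and let $a_1$ select the successor.
The two actions are tied, so player $1$ now tosses the coin.
From the second round on, the dynamics of the state and the total are unchanged, and so is the information of player $2$.
The upper bound in Theorem \ref{thm:game} allows an arbitrary first move, and the play used for the lower bound starts at a choice state.
Both proofs therefore apply, and all the other constructions are instances of this one.
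\end{proof}

\subsection{Rational and algebraic parameters}
\label{subsec:examples}
Two examples show how far the existence condition can be from a system of inequalities.

First, take the list $(J_i,k_i)=((0,1),i)$, for which $f=\infty$ on $\Theta$.
Theorem \ref{thm:main}(i) gives a coin game in which, for $\theta\in\Theta$,
\begin{align}
 \text{the feedback strategy is autocratic}\iff\theta\text{ is rational}.
\end{align}

Second, enumerate the nonzero integer polynomials as $P_1,P_2,\ldots$.
List all pairs $(J,k)$ such that none of $P_1,\ldots,P_k$ has a zero in the closure of $J$, which is decidable by Sturm's theorem.
If $P_k(\theta)=0$, then $f(\theta)<k$.
If $\theta$ is transcendental, then $f(\theta)=\infty$.
Since rational numbers are algebraic, we obtain a coin game in which, for $\theta\in\Theta$,
\begin{align}
 \text{the feedback strategy is autocratic}\iff\theta\text{ is algebraic}.
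\end{align}

\section{Concluding remarks}
\label{sec:remarks}
We have determined how the optimal bound of a feedback strategy can depend on one irrational payoff parameter.
Once either assumption of Ref.~\cite{Ued2026b} is removed, with ties broken at random, the cycle condition has no decidable replacement for payoffs in $\mathbb{Z}[\sqrt2]$.
The linear estimate has no computable replacement either.
We close with three remarks on the scope of these results.

First, the results concern boundedness of the total.
By Eq.~(\ref{eq:upper}), the feedback strategy enforces $\E[X_T]/T\to0$ in every game that we construct.
So the problem stays undecidable when this long-run relation is known to hold.
Since Eq.~(\ref{eq:upper}) bounds $\E[|X_T|]$, the constructions also do not rely on cancellation between positive and negative totals.

Second, the results concern the maximin and minimax actions used in Ref.~\cite{Ued2026b}, and not the existence of arbitrary autocratic strategies.
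Suppose that player $1$ instead takes action $0$ at the test state of \lab{Walk} for both signs of the total.
Then the walk is never run, and the argument for Eq.~(\ref{eq:V}) bounds the error.
Thus, under random transitions, another choice of the two actions can be autocratic when the maximin and minimax actions are not.

Third, our proof of undecidability needs an irrational payoff, because the sieve in Lemma \ref{lem:sieve} becomes empty when $\theta$ is rational.
For rational payoffs we have proved only the lower bound of Theorem \ref{thm:integer}, and we do not know whether the problem is decidable.

\appendix
\section{Lemmas}
\label{app:lemmas}

\begin{lemma}
\label{lem:delay}
From a marked automaton one can compute, in polynomial time, a map $F:\Gamma^5\to\Gamma$ such that Eq.~(\ref{eq:delay}) holds for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $s>0$ and $t:=\lceil s\rceil$.
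We describe how to obtain $w(s)$ from the five symbols $w(s-d_i)$.
Arguments of $c_t$ and $\chi$ are taken modulo $1$.

If $w(s-1)=\#$, then $t=1$.
In this case $\chi(s)=1$ if and only if $w(s-\theta)=\#$, which determines $w(s)$.

Otherwise $t\geq2$, and $w(s-1)$ gives the parity of $t-1$ and the symbol $c_{t-1}(s)$.
The ceilings of $s-\theta$ and $s-1-\theta$ are consecutive integers, one of which is $t-1\geq1$.
So exactly one of $w(s-\theta)$ and $w(s-1-\theta)$ is a pair with the parity of $t-1$, and its second entry is $c_{t-1}(s-\theta)$.
In the same way, $w(s-1+\theta)$ and $w(s-2+\theta)$ determine $c_{t-1}(s+\theta)$.
Equation (\ref{eq:CA}) then gives $w(s)$.

This procedure uses only the five symbols, and not the value of $\theta$.
On tuples to which it does not apply, define $F$ arbitrarily.
\end{proof}

\begin{lemma}
\label{lem:sieve}
From a list $(J_i,k_i)_{i\geq1}$ defining $f$, one can compute a marked automaton such that, for $\theta\in\Theta$,
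\begin{enumerate}
\item[\textup{(a)}] $\mu_\theta(\infty)=f(\theta)$ if $\theta$ is irrational;
\item[\textup{(b)}] $\mu_\theta(\infty)\leq q$ if $\theta$ is rational with denominator $q$;
\item[\textup{(c)}] $\mu_\theta(T)\leq\max\{k_1,\ldots,k_T\}$ for all $T\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The initial configuration has no distinguished origin.
We therefore start a copy of a Turing machine at every cell with $\chi=1$, and erase each copy that runs into its right neighbor.

(The machine.)
Let $M$ have a one-way infinite tape, initially holding a binary sequence $z_0z_1\cdots$, with the head on the first cell.
It keeps this input on a separate track, never halts, and never leaves the tape.
We say that a configuration \emph{signals} if the head is on the first cell in a special control state.

The machine works in phases $i=1,2,\ldots$, each of which takes at least one step.
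In phase $i$, ignoring the input bits from $z_i$ on, it computes
\begin{align}
 r_i&:=z_0+\cdots+z_{i-1},\qquad K_i:=\left[\frac{r_i-1}{i},\frac{r_i+1}{i}\right],\nonumber\\
 \kappa_i&:=\max\left(\{0\}\cup\{k_l:l\leq i,\ K_i\subset J_l\}\right).
\end{align}
If it has so far signalled fewer than $\kappa_i$ times, it signals until the count is $\kappa_i$.
Hence at most $\max\{k_1,\ldots,k_n\}$ of its first $n$ configurations signal.
The end of phase $i$ is reached within a time bounded independently of the input, since only finitely many input prefixes matter.

For $x\in\mathbb{R}$, let $M_x$ denote the run on the input
\begin{align}
 z_l=\chi(x+l\theta)=\lceil x+l\theta\rceil-\lceil x+(l-1)\theta\rceil.
\end{align}
The sum $r_i$ telescopes, so $|r_i-i\theta|<1$ and $\theta\in K_i$.
Therefore $M_x$ signals at most $f(\theta)$ times.
Conversely, suppose that $\theta\in J_l$.
Since $K_i$ has length $2/i$, we have $K_i\subset J_l$ for all large $i$, uniformly in $x$.
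So there is an $n$ such that, for every $x$, at least $k_l$ of the first $n$ configurations of $M_x$ signal.

(The automaton.)
We write configurations of $M$ as sequences of \emph{letters}.
A letter is a tape symbol, together with the control state if the head is on that cell.
One step of $M$ replaces each letter $b$, with neighbors $a$ and $b'$, by a letter $\psi(a,b,b')$.
A neighbor without the head has no influence on the result, and we use $0$ for a missing neighbor.

Each cell $x$ of the automaton permanently stores the bit $\chi(x)$.
Apart from this bit, the cell is either empty or holds a letter, optional flags \emph{first} and \emph{last}, and at most one token.
The tokens are $\mathsf{R}_a$ for each letter $a$, $\mathsf{L}$, and $\mathsf{E}$.
The symbol $\lambda_0$ is an empty cell with bit $0$.
The symbol $\lambda_1$ has bit $1$, the initial head on the tape symbol $1$, both flags, and the token $\mathsf{R}_0$.
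The right neighbor of $x$ is $x+\theta$.
Cells change only by the following rules, all of which have radius one.
\begin{enumerate}
\item Suppose that $\mathsf{R}_a$ is on a cell with letter $b$ and without the flag \emph{last}, and that the right neighbor has letter $b'$.
The letter becomes $\psi(a,b,b')$, and the token moves right as $\mathsf{R}_b$.
\item Suppose that $\mathsf{R}_a$ is on a \emph{last} cell with letter $b$, and that the right neighbor is empty with bit $z$.
The letter becomes $\psi(a,b,z)$, and the cell loses the token and the flag \emph{last}.
The neighbor receives the letter $\psi(b,z,0)$, the flag \emph{last}, and the token $\mathsf{L}$.
\item If $\mathsf{R}_a$ is on a \emph{last} cell whose right neighbor is not empty, the token becomes $\mathsf{E}$.
\item The token $\mathsf{L}$ moves left, except on a \emph{first} cell, where it becomes $\mathsf{R}_0$.
\item The token $\mathsf{E}$ empties its cell.
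It then moves left, unless the cell was \emph{first}, in which case it disappears.
\end{enumerate}
A symbol is marked if it has the flag \emph{first}, the token $\mathsf{R}_0$, and a letter showing the special control state.

(The sieve.)
Define subsets of the circle by
\begin{align}
 I_1:=(0,\theta],\qquad I_{n+1}:=\{x\in I_n:x+n\theta\notin I_n\}.
 \label{eq:sieve}
\end{align}
We view each orbit as a line of cells indexed by $\mathbb{Z}$; for rational $\theta$ the configuration on this line is periodic.
We claim that at time $n^2$ the nonempty cells form disjoint blocks of length $n$, which start exactly at the points of $I_n$.
The block starting at $x$ holds the first $n$ letters of the $n$-th configuration of $M_x$.
Its ends carry the two flags, and its only token is $\mathsf{R}_0$ on its first cell.

The claim holds for $n=1$.
Assume it for $n$.
After $n-1$ updates, all tokens are on the last cells of their blocks, and the set of nonempty cells has not changed.
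The cell following the block at $x$ is nonempty if and only if another block starts there, that is, if and only if $x+n\theta\in I_n$.

In that case, the next update creates $\mathsf{E}$, and $n$ further updates erase the block.
Otherwise, the next update extends the block by one cell, which no other block claims.
In the $n$-th configuration of $M_x$, the tape beyond the first $n$ cells still holds the untouched input.
So the extended block holds the first $n+1$ letters of the next configuration.
The token $\mathsf{L}$ takes $n$ updates to reach the first cell, and one more to become $\mathsf{R}_0$.
Altogether $2n+1$ updates have passed, which proves the claim for $n+1$.

A token $\mathsf{R}_0$ is on a \emph{first} cell only at the times $n^2$.
Thus $c_t(x)$ is marked if and only if $t=n^2$ for some $n$ such that $x\in I_n$ and the $n$-th configuration of $M_x$ signals.
This gives (c) and the inequality $\mu_\theta(\infty)\leq f(\theta)$.
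If $q\theta$ is an integer, then $I_{q+1}=\emptyset$ by Eq.~(\ref{eq:sieve}), which gives (b).

Finally, let $\theta$ be irrational.
We show that no $I_n$ is empty.
Each $I_n$ is a finite union of arcs of the form $(x_1,x_2]$.
Suppose that $I_n\neq\emptyset$ and $I_{n+1}=\emptyset$.
Then $I_n+n\theta\subseteq I_n$, so $I_n$ contains the translates of an arc by all positive multiples of $n\theta$.
These translates cover the circle, which contradicts $I_n\subseteq(0,\theta]$.

Now suppose that $\theta\in J_l$, and choose $n$ such that every run $M_x$ signals at least $k_l$ times in its first $n$ configurations.
Any $x\in I_n$ lies in all of $I_1,\ldots,I_n$, and so it shows at least $k_l$ marks.
Hence $\mu_\theta(\infty)\geq f(\theta)$, which proves (a).
\end{proof}

\end{document}
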